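# Probabilistic compositional models: sorting and generation of equivalent structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kratochvíl proved that two structures of compositional models are equivalent exactly when some sequence of elementary operations joins them, and he left open how to generate an equivalence class efficiently. This paper strengthens his theorem and solves that problem. For every class there is an order of the sets of variables under which insertion sort uses elementary transpositions only. With at least three variables, a single infinite sequence of elementary operations visits every structure of the class exactly once. If the reduced structures have at least two columns, the structures up to any given length can be generated with polynomial delay and space, at most two operations apart. Two cannot be replaced by one. After polynomial preprocessing, the reduced structures are generated in this way with constant worst-case delay.

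**Keywords:** compositional model, conditional independence, equivalence problem, elementary operation, Gray code

## 1. Introduction

A probability distribution of many variables is manageable only if it is assembled from small pieces. Compositional models [7] do this by composing a sequence of low-dimensional distributions. The sequence of their sets of variables, called the *structure*, determines a system of conditional independence statements. Structures that determine the same system are *equivalent*.

Kratochvíl [9, Theorem 5.3] showed that two structures are equivalent if and only if they have the same formal ratio, and if and only if one can be turned into the other by elementary operations (see also [8]). These operations therefore make each equivalence class a connected graph. Efficient generation of the whole class is stated in [9] as an open problem.

We strengthen this theorem in two ways. First, one fixed sorting rule brings all members of a class to a common form. Second, connectivity is replaced by traversals of the entire class without repetition. The infinite class is traversed with one operation per step, provided there are at least three variables. Its members of bounded length are traversed, efficiently, with at most two operations per step, provided the class does not contain the one-column structure. The precise statement is Theorem 5.6.

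The closest earlier results are the following.

- For Bayesian networks, connectivity under covered edge reversals is due to Chickering [5]. Wienöbst et al. [15] list a Markov equivalence class with linear delay. They also give a listing with at most three reversals per step, and show that two do not suffice in that setting.
- Matsui, Uehara and Uno [11] list the perfect sequences of cliques of a chordal graph with polynomial delay and constant *average* time. This is a special case of our problem (Remark 5.8).
- Pruesse and Ruskey [12, 13] list linear extensions, and more generally basic words of antimatroids, with at most two adjacent transpositions per step. See [3] for a constant-delay version for linear extensions and [4] for perfect elimination orderings. Their theorem does not cover equivalent structures (Example 3.3).

## 2. Basic concepts

### 2.1. Structures

Let $N$ be a non-empty finite set of variables. A *structure* over $N$ is a finite sequence $\mathcal X=(K_1,\dots,K_k)$ of non-empty sets, called *columns*, whose union is $N$. Columns may repeat. We write $\mathcal X\cdot w$ for $\mathcal X$ followed by a sequence $w$ of further columns. Put
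$$W_i=K_1\cup\dots\cup K_{i-1},\qquad S_i=K_i\cap W_i,\qquad R_i=K_i\setminus W_i .$$
A superscript names the structure when necessary. The column $K_i$ *introduces* the variables of $R_i$, and it is *trivial* if $R_i=\emptyset$. The set $S_i$ is its *$S$-part*.

A compositional model with this structure is a distribution $\prod_i \pi_i(K_i)/\pi_i(S_i)$, where $\pi_i$ is a distribution of the variables $K_i$. The structure induces a system of conditional independence statements [9, Definition 3.7], and two structures are *equivalent* if these systems coincide. We use this notion only through Assertion 3.1.

### 2.2. Listings

A *$q$-listing* of a graph is a sequence that contains every vertex exactly once and in which consecutive vertices are at distance at most $q$. The *delay* of a listing algorithm is the longest time between consecutive outputs on a random access machine. As usual, a constant-delay algorithm reports only the changes made to the current object.

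## 3. Equivalence problem

### 3.1. Formal ratio and elementary operations

The *formal ratio* $\mathcal F(\mathcal X)$ has all the sets $K_i$ in its numerator and all the sets $S_i$ in its denominator, equal sets being cancelled in pairs. The structure is *reduced* if nothing cancels.

Let $\tau_i$ exchange the columns at positions $i$ and $i+1$. It is a *constant* transposition if $R_i\cap S_{i+1}=\emptyset$, and a *box* transposition if $S_{i+1}\setminus R_i=S_i$. In either case we call it *admissible*. The *elementary operations* are the admissible transpositions, the deletion of a trivial column (*reduction*), and its inverse (*extension*).

**Assertion 3.1** ([9, Theorem 5.3 and Lemma 4.22]). *Two structures over $N$ are equivalent if and only if they have the same formal ratio, and if and only if a sequence of elementary operations leads from one to the other. An equivalent reduced structure can be computed from any structure in polynomial time.*

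**Lemma 3.2.** *Let $A=K_i$, $B=K_{i+1}$ and $W=W_i$.*

1. *$\tau_i$ is constant if and only if $A\cap B\subseteq W$. Then every column keeps its $S$-part.*
2. *$\tau_i$ is a box transposition if and only if $A\cap W=B\cap W$. Then every position keeps its $S$-part.*
3. *$\tau_i$ is admissible if and only if $\mathcal X\tau_i$ is equivalent to $\mathcal X$.*

*Proof.* We have $R_i\cap S_{i+1}=(A\cap B)\setminus W$ and $S_{i+1}\setminus R_i=B\cap W$, which gives the two criteria. The $S$-parts at positions $i,i+1$ are
$$A\cap W,\ \ (B\cap W)\cup(A\cap B)\quad\text{before, and}\quad B\cap W,\ \ (A\cap W)\cup(A\cap B)\quad\text{after}$$
the exchange. The other $S$-parts do not change. This proves 1 and 2 (cf. [9, Lemmas 4.11 and 4.16]), and shows that admissible transpositions preserve the formal ratio. Conversely, if the formal ratio is preserved, then $A\cap W$ equals one of the two new $S$-parts, so one of the criteria holds. □

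In particular, $\tau_1$ is always admissible, and every elementary operation is reversible.

### 3.2. The equivalence class

From now on $\mathcal P=(C_1,\dots,C_n)$ is a fixed reduced structure and $\mathcal E$ is its equivalence class. We regard $\mathcal E$ as a graph in which distinct structures are adjacent if they differ by one elementary operation. Its subsets are regarded as induced subgraphs. Let $\mathcal E_m$ consist of the members of length at most $m$.

The sets $C_1,\dots,C_n$ are distinct and form the numerator of the common formal ratio. A trivial column cancels against its own $S$-part. Hence every $C_j$ occurs in every member of $\mathcal E$, and its first occurrence is non-trivial. The reduced members are exactly those of $\mathcal E_n$.

**Example 3.3.** Let $\mathcal P=(\{u,x\},\{v,x,y\},\{y,z\},\{w,x,y\})$, and denote the columns by their indices. The denominator consists of $\emptyset,\{x\},\{y\},\{x,y\}$. The set $\mathcal E_4$ contains all orderings except those beginning with $13$ or $31$.

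The only adjacent pair of $3412$ that is out of order is $41$, and exchanging it leaves the class. Thus one cannot sort towards an arbitrary member of the class.

Moreover, each of $1,3$ can come first, but they cannot be the first two. Each of $2,4$ can come last, but they cannot be the last two. So $\mathcal E_4$, read in either direction, is not the set of basic words of an antimatroid.

## 4. Sorting a structure

We now construct an order towards which sorting always works. The blocks below are modelled on the chain components of an essential graph [1]. The preference for large $S$-parts comes from maximum cardinality search [14].

### 4.1. Blocks

Divide $C_1,\dots,C_n$, from left to right, into *groups*, each with a set called its *base*. Suppose that some $j<i$ satisfies $Z\subsetneq S_i^{\mathcal P}\subseteq C_j$, where $Z$ is the base of the group of $C_j$. Then $C_i$ joins the group of the first such $C_j$. If there is no such $j$, then $C_i$ becomes the *root* of a new group with base $S_i^{\mathcal P}$.

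**Definition 4.1.** The *block* of a group with base $Z$ is the family of all sets $T$ such that $Z\subsetneq T\subseteq C_j$ for some $C_j$ in the group. The first such $C_j$ is the *host* of $T$. A non-empty subset of $N$ is *inner* if it belongs to a block, and *outer* otherwise.

Each $C_i$ lies in the block of its group, because $Z\subseteq S_i^{\mathcal P}\subsetneq C_i$.

**Lemma 4.2.** *Let $T$ belong to a block $\mathfrak B$ with base $Z$.*

1. *The host of $T$ introduces a variable of $T$ in $\mathcal P$.*
2. *Blocks of different groups are disjoint, and no base is inner.*
3. *Each $v\in T\setminus Z$ is introduced in $\mathcal P$ by the host of $Z\cup\{v\}$, which lies in $\mathfrak B$.*

*Proof.* Let $C_j$ be the host. If $T\subseteq S_j^{\mathcal P}$, then $S_j^{\mathcal P}\ne Z$, so $C_j$ is not the root. An earlier column of the group then contains $S_j^{\mathcal P}\supseteq T$, a contradiction. This proves 1.

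Consequently $j$ is the least index with $T\subseteq C_1\cup\dots\cup C_j$. So $T$ determines its group, and blocks are disjoint. If $T=S_r^{\mathcal P}$ for a root $C_r$, then $j<r$ and $Z\subsetneq S_r^{\mathcal P}\subseteq C_j$. Then $C_r$ would not have started a group. This proves 2.

For 3, apply 1 to $Z\cup\{v\}\in\mathfrak B$. No column of the group introduces a variable of $Z$. □

The next lemma says that a running intersection property holds inside each block, throughout the class.

**Lemma 4.3.** *In every $\mathcal X\in\mathcal E$, all outer columns are trivial. If $K_i$ lies in a block $\mathfrak B$ with base $Z$, then*
$$S_i=Z,\quad\text{or}\quad Z\subsetneq S_i\subseteq K_j\ \text{ for some } j<i \text{ with } K_j\in\mathfrak B. \tag{4.1}$$

*Proof.* This holds for $\mathcal P$ by construction. By Assertion 3.1, it suffices to show that each elementary operation preserves it. Call $K_j$ in (4.1) a *witness* for $K_i$. For transpositions we use the notation of Lemma 3.2.

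*Constant transposition.* All columns keep their $S$-parts, so the only danger is that $A$ was the witness for $B$. In that case $Z\subsetneq S_{i+1}\subseteq A\cap B\subseteq S_i$. Hence $A$ has a witness, which also serves for $B$.

*Box transposition that is not constant.* Here $S_i\subsetneq S_{i+1}=A\cap B$. The column $A$ is non-trivial, so it lies in a block $\mathfrak B$ with base $Z\subseteq S_i$. Hence $S_{i+1}\in\mathfrak B$.

We claim that $B\in\mathfrak B$. If $B$ is trivial, then $B=S_{i+1}$. Otherwise $B$ lies in a block $\mathfrak B'$, and $S_{i+1}$ is the base or a member of $\mathfrak B'$. Lemma 4.2(2) then gives $\mathfrak B'=\mathfrak B$.

After the exchange, $B$ has the $S$-part and the predecessors that $A$ had, and $B$ is a witness for $A$.

*Reduction.* The remaining $S$-parts do not change. A deleted inner column equals its $S$-part, so it is contained in its own witness, which can replace it as a witness.

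*Extension.* Only an inserted inner column $T\in\mathfrak B$ needs attention. The old structure contains the host of $T$. Let $K_j$ be its first column that lies in $\mathfrak B$ and contains $T$. By (4.1), $T\not\subseteq S_j$. As the new column is trivial, it is inserted after $K_j$, and $K_j$ is its witness. □

### 4.2. An order of the sets of variables

Give $C_i$ the number $i$. Give every other non-empty $T\subseteq N$ the number $n+b(T)$, where $b(T)$ is its characteristic vector read as a binary integer.

For an inner set $T$, put $s(T)=S_i^{\mathcal P}$ if $T=C_i$, and $s(T)=T$ otherwise. Unless $T$ is a root, $s(T)$ lies in the block of $T$. We then define the *parent* $p(T)$ as the host of $s(T)$. The parent has a smaller number than $T$, and $s(T)\subseteq T\cap p(T)$. Each block thus becomes a rooted tree.

For $t=0,\dots,|N|+1$, start at $T$ and pass to the parent as long as the current set $T'$ is not a root and $|s(T')|\ge t$. Let $\rho_t(T)$ be the number of the set reached. A *$t$-cluster* is a class of inner sets with the same value of $\rho_t$. The $0$-clusters are the blocks, and $\rho_{|N|+1}(T)$ is the number of $T$.

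**Definition 4.4.** The linear order $\prec$ compares inner sets lexicographically by the keys
$$(\rho_0(T),\rho_1(T),\dots,\rho_{|N|+1}(T)).$$
Outer sets follow all inner sets, in the order of their numbers.

A comparison takes time polynomial in $n$ and $|N|$. Since $\rho_t(T)$ determines $\rho_0(T),\dots,\rho_{t-1}(T)$, *every cluster is an interval of $\prec$*.

**Lemma 4.5.**

1. *If $U\subseteq T$ lie in the same block, then the host of $U$ is $T$ or an ancestor of $T$, and it lies in the $|U|$-cluster of $T$.*
2. *If $C_i$ introduces $v$ in $\mathcal P$, then $C_i\preceq T$ for every $T\subseteq N$ containing $v$.*

*Proof.* 1. Suppose $T$ is not the host of $U$. Then it is either a later column of $\mathcal P$ or not a column of $\mathcal P$. In both cases $U\subseteq s(T)$. So $T$ is not a root, $|s(T)|\ge|U|$, and $U\subseteq p(T)$. Repeat the argument with $p(T)$.

2\. We may assume that $T$ lies in a block, with base $Z$ and root $C_r$. If $v\in Z=S_r^{\mathcal P}$, then $\rho_0(C_i)\le i<r=\rho_0(T)$.

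Otherwise $C_i$ is the host of $Z\cup\{v\}$ by Lemma 4.2(3). By part 1 it is $T$ or an ancestor of $T$. For each non-root $T'$, the value $\rho_t(T')$ is either $\rho_t(p(T'))$ or the number of $T'$, which is larger. So no entry of the key increases when we pass to a parent, and $C_i\preceq T$. □

### 4.3. The first descent

A structure has its *first descent* at $i$ if $K_1\preceq\dots\preceq K_i\succ K_{i+1}$. To *sort* it is to apply $\tau_i$ at the first descent, repeatedly, until no descent remains. This is insertion sort, and each step lowers the number of inversions by one.

**Lemma 4.6.** *If $\mathcal X\in\mathcal E$ has its first descent at $i$, then $\tau_i$ is admissible.*

*Proof.* Use the notation of Lemma 3.2, and suppose that $\tau_i$ is not admissible. Since it is not constant, there is $y\in(A\cap B)\setminus W$. By Lemma 4.3, $A$ lies in a block $\mathfrak B$ with base $Z\subseteq S_i$. In particular $y\notin Z$.

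The column that introduces $y$ in $\mathcal P$ lies in $\mathfrak B$ by Lemma 4.2(3). By Lemma 4.5(2) it is $\preceq B\prec A$. As blocks are intervals, $B\in\mathfrak B$.

Now $y\in S_{i+1}\setminus Z$, and $A$ is the only column before $B$ that contains $y$. So (4.1) gives $S_{i+1}\subseteq A$, whence $B\cap W\subseteq A\cap W$. Since $\tau_i$ is not a box transposition, $S_i\not\subseteq B$. Therefore $U=S_i\cup S_{i+1}\subseteq A$ belongs to $\mathfrak B$, and $t=|U|$ satisfies
$$|Z|\le|S_i|<t,\qquad |S_{i+1}|<t. \tag{4.2}$$

The host $C$ of $U$ lies in the $t$-cluster of $A$ by Lemma 4.5(1). It introduces some $u\in U$ in $\mathcal P$. By the definition of $U$, the variable $u$ belongs to a column $K_j$ with $j<i$ or $j=i+1$. Lemma 4.5(2) and the choice of $i$ give $C\preceq K_j\preceq A$. Hence $K_j$ also lies in the $t$-cluster of $A$. Note that $K_j\neq A$, since $y\notin W$ and $B\prec A$.

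Consecutive sets on the tree path from $A$ to $K_j$ share at least $t$ variables. Replace the intermediate sets by their hosts, all of which occur in $\mathcal X$. We obtain a chain of positions from $i$ to $j$ whose columns lie in $\mathfrak B$, with consecutive columns sharing at least $t$ variables.

For a position $l$ with $K_l\in\mathfrak B$, define $f(l)$ as follows. As long as the current $S$-part has at least $t$ elements, move to the first witness, which exists by (4.1) and $t>|Z|$. Let $f(l)$ be the final position.

Suppose that $K_l,K_{l'}\in\mathfrak B$ and that $V=K_l\cap K_{l'}$ has at least $t$ elements. Let $l_0$ be the first position whose column lies in $\mathfrak B$ and contains $V$. Every later such column has $V$ in its $S$-part, and hence in its witness. Both walks therefore reach $l_0$, and $f(l)=f(l')$.

Applying this along the chain gives $f(i)=f(j)$. But (4.2) gives $f(i)=i$ and $f(i+1)=i+1$, while $f(j)<i$ if $j<i$. This is a contradiction. □

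In Example 3.3 we get $C_1\prec C_2\prec C_4\prec C_3$. The ordering $3412$ is sorted through $4312$, $4132$, $1432$ and $1423$ to $1243$.

## 5. Generation of the equivalence class

We prove the auxiliary statements first and then assemble them into the main theorem.

### 5.1. Reordering distinct columns

Let $\Sigma$ be the family of non-empty subsets of $N$ other than $C_1,\dots,C_n$. For $M\subseteq\Sigma$, let $\mathcal E(M)$ consist of the members of $\mathcal E$ that are orderings of $\{C_1,\dots,C_n\}\cup M$. It contains $\mathcal P$ followed by the sets of $M$. By Lemma 4.6 it therefore contains the sorted ordering $\mathcal Q_M$. Write $\overline{\mathcal X}=\mathcal X\tau_1$.

The next proof combines reverse search [2] with an idea from [12, 13], namely working with two parallel copies of a graph.

**Lemma 5.1.** *Let $k=n+|M|\ge2$ and $\mathcal X_0\in\mathcal E(M)$. Then $\mathcal E(M)$ has a 2-listing from $\mathcal X_0$ to $\overline{\mathcal X_0}$, which can be generated with delay and space polynomial in $k$ and $|N|$. If $\mathcal X_0=\mathcal Q_M$, the delay is constant after polynomial preprocessing.*

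*Proof.* The case $k=2$ is immediate, so let $k\ge3$.

*Cells and packs.* A *cell* is a pair $\{\mathcal X,\overline{\mathcal X}\}$, and its *representative* is the member with $K_1\prec K_2$. Cells that agree from position 4 onwards form a *pack*. If the first three columns are $a\prec b\prec c$, a pack has at most three cells, with representatives beginning $abc$, $acb$ and $bca$.

The first of these, the *leading* cell, is always present. Indeed, Lemma 4.6 turns $acb$ into $abc$ and $bca$ into $bac$. Any two cells of a pack contain structures that differ by $\tau_2$: the pairs are $abc,acb$ and $bac,bca$ and $cab,cba$. These structures are adjacent by Lemma 3.2(3).

*Links.* Let $\mathcal X\ne\mathcal Q_M$ represent a leading cell. Its first descent is at some $d\ge3$. We *link* its cell to the cell of $\mathcal X\tau_d$, which exists by Lemma 4.6. Since $\tau_d$ commutes with $\tau_1$, a link consists of two edges, from $\mathcal X$ to $\mathcal X\tau_d$ and from $\overline{\mathcal X}$ to $\overline{\mathcal X}\tau_d$. It leads to a pack whose leading representative has fewer inversions. So the links form a tree on the packs, of diameter $O(k^2)$.

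Explore this tree from the cell of $\mathcal X_0$. When a pack is first entered, arrange its cells in a sequence beginning with the cell of entry. Call each later cell the *oblique child* of the one before it. The *parallel children* of a cell are the cells linked to it, except the one from which it was entered. This gives a rooted tree on all cells, in which each cell has at most one oblique child.

*The listing.* For either member $\mathcal X$ of a cell, we define a procedure $\mathrm{Visit}(\mathcal X)$. It lists the structures in the subtree of that cell, from $\mathcal X$ to $\overline{\mathcal X}$.

The link to a parallel child joins one of its members, the *near* one, to $\mathcal X$. It joins the other, the *far* one, to $\overline{\mathcal X}$. The parallel children are visited consecutively, alternating between near-to-far and far-to-near. The steps between them then have length two, through $\mathcal X$ or $\overline{\mathcal X}$. If there is an oblique child, let $\mathcal Y$ be its member of the form $\mathcal X\tau_2$ or $\overline{\mathcal X}\tau_2$.

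- If $\mathcal Y=\mathcal X\tau_2$, output $\mathcal X$ and call $\mathrm{Visit}(\overline{\mathcal Y})$. Then visit the parallel children, starting at a near member, and output $\overline{\mathcal X}$. If there is no oblique child, do the same without the first call.
- If $\mathcal Y=\overline{\mathcal X}\tau_2$, output $\mathcal X$ and visit the parallel children so as to end at a far member. The parity of their number tells where to start. Then call $\mathrm{Visit}(\mathcal Y)$ and output $\overline{\mathcal X}$.

Every member of a parallel child is within distance two of both $\mathcal X$ and $\overline{\mathcal X}$. In the first case, $\overline{\mathcal Y}$ is within distance two of $\mathcal X$, and $\mathcal Y$ is within distance two of $\overline{\mathcal X}$ and of all near members. The second case is symmetric. So all steps have length at most two, even when there are no parallel children.

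Each call produces an output on entry and on exit. The children of a cell can be found by trying all transpositions, and the recursion has depth $O(k^2)$. This gives polynomial delay and space.

*Constant delay.* Let $\mathcal X_0=\mathcal Q_M$. It suffices to count the children of a cell, find the next child, and move to it and back, each in constant time.

All members of $\mathcal E(M)$ have the same $k$ columns and the same $k$ $S$-parts, counted with multiplicity. Store the current representative as an array of indices of columns and $S$-parts, with columns indexed in the order $\prec$. Whether $\tau_i$ is constant, box or neither depends only on $(K_i,S_i,S_{i+1})$, so it can be read from a table of size $k^3$. Lemma 3.2 updates the array in constant time. The other cells of a pack are found by testing $\tau_2$ on the two members of the cell of entry. This handles oblique children.

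Let $\mathcal X$ be a representative with first descent at $d$, where $d=k$ for $\mathcal Q_M$. Its parallel children are represented by those $\mathcal X\tau_i\in\mathcal E(M)$, $i\ge3$, whose first descent is at $i$. They correspond to the admissible $\tau_i$ with
$$3\le i\le d-1,\qquad\text{or}\qquad i=d+1\le k-1\ \text{ and }\ K_d\prec K_{d+2}.$$
The last possibility is tested directly. The other positions are kept in decreasing order in a linked list $\Lambda(\mathcal X)$, and each entry stores the length of its tail.

Applying $\tau_i$ does not affect admissibility at positions up to $i-2$. So for a parallel child, $\Lambda(\mathcal X\tau_i)$ consists of the entries of $\Lambda(\mathcal X)$ that are at most $i-2$, possibly preceded by $i-1$. This tail is the whole list if $i=d+1$. Otherwise it is reached in at most two steps from the entry $i$. We share it rather than copy it, so a child needs at most one new entry, which is discarded on return. The list of an oblique child is empty, because its first descent is at 2.

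All these actions take constant time, and so does reporting the one or two transpositions of a step. □

### 5.2. Inserting trivial columns

**Lemma 5.2.** *Let the letters of a finite non-empty alphabet have integer ranks, let $z$ be a letter of maximal rank, and let $r\ge1$. Let $L$ be either*

- *the set of words of length at most $r$ with non-decreasing ranks, or*
- *if all ranks are distinct, the set of words of length at most $r$ with increasing ranks.*

*Call two words of $L$ adjacent if they differ by the insertion of one letter. Then $L$ has a 2-listing from the empty word to the word $z$.*

*Proof.* For $w\in L$ put $w^*=wz$ if $wz\in L$. Otherwise $w$ is not a proper prefix of any word of $L$, and we put $w^*=w$. We list the words with prefix $w$ recursively, from $w$ to $w^*$.

First output $w$. Then append the lists for all one-letter continuations $wa\in L$, with $wz$ last. Take them alternately forwards and backwards, so that the last is taken backwards and ends at $wz$.

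The first step goes from $w$ to some $wa$ or $(wa)^*$, and has length at most two. Every other new step joins $wa$ to $wb$, or $(wa)^*$ to $(wb)^*$. The words $wa$ and $wb$ have the common neighbour $w$. If they have length $r$, they equal $(wa)^*$ and $(wb)^*$. Otherwise each of $(wa)^*$ and $(wb)^*$ is equal or adjacent to $wz$. □

The recursion has depth at most $r$, and every call outputs a word. So the listing can be generated, in either direction, with polynomial delay and space, provided the letters that may follow a word can be counted and stepped through in polynomial time. This holds in both applications below.

### 5.3. One operation per step

**Lemma 5.3.** *If $|N|\ge3$, then $\mathcal E$ has a 1-listing beginning at any prescribed structure.*

*Proof.* The *successors* of $\mathcal X\in\mathcal E$ are the structures $\mathcal X\cdot T$ with $\emptyset\ne T\subseteq N$. There are at least seven of them, all adjacent to $\mathcal X$. Every structure is a successor of at most one structure.

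Let $G_h$ be the subgraph formed by the structures of length at least $h$. It is connected: to join two of its vertices, append $h$ trivial columns to the first, perform the operations given by Assertion 3.1, and delete the appended columns.

Distinct successors $\mathcal X\cdot T$ and $\mathcal X\cdot T'$ in $G_h$ are not adjacent, but they have the common neighbour $\mathcal X\cdot T\cdot T'$. Three vertices of a shortest path cannot be pairwise at distance two. Hence

$$\text{a shortest path in } G_h \text{ contains at most two successors of any structure.} \tag{5.1}$$

Call a finite path *good* if its last vertex has a successor off the path, and every vertex off the path has at least two successors off the path. A one-vertex path is good.

Let $\Pi$ be a good path ending at $\mathcal X$, and let $\mathcal Y$ be a shortest structure off $\Pi$. We extend $\Pi$ to a good path ending at $\mathcal Y$. There are finitely many structures of each length, so repeating this step proves the lemma.

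By minimality, $\mathcal Y$ is not a successor of any vertex off $\Pi$. If it is a successor of $\mathcal X$, append it; the path remains good.

Otherwise choose $h$ exceeding by at least two the lengths of $\mathcal Y$ and of all vertices of $\Pi$. By repeatedly taking successors off $\Pi$, build chains from $\mathcal X$ and from $\mathcal Y$ to structures $\mathcal X'$ and $\mathcal Y'$ of length $h$. If the chains met, one would contain the start of the other. This is impossible, since $\mathcal X$ lies on $\Pi$, and $\mathcal Y$ is a successor neither of $\mathcal X$ nor of a vertex off $\Pi$.

Extend $\Pi$ along the first chain, then along a shortest path from $\mathcal X'$ to $\mathcal Y'$ in $G_h$, and then down the second chain. The result is a path.

By (5.1), a structure of length at least $h-1$ has at most two successors on this path. A shorter structure off the new path has lost no successor, because every newly used vertex of length below $h$ is $\mathcal Y$ or a successor of a vertex of the chains. Finally, $\mathcal Y$ has lost exactly one successor. So the new path is good. □

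For reduced structures we use Fink's theorem.

**Assertion 5.4** ([6]). *For every partition of the vertices of a hypercube of dimension at least two into pairs, there is a perfect matching of the hypercube that forms, together with these pairs, a single cycle through all vertices.*

**Lemma 5.5.** *If $n\ge2$, then $\mathcal E_n$ has a closed walk that visits each vertex once or twice.*

*Proof.* Form a multigraph on $\mathcal E_n\times\{0,1\}$ whose edges are labelled *odd* or *even*. If $\tau_i$ is admissible in $\mathcal X$, join $(\mathcal X,e)$ to $(\mathcal X\tau_i,e)$ by an edge with the parity of $i$. Join $(\mathcal X,0)$ to $(\mathcal X,1)$ by one edge of each parity. The multigraph is connected by Lemma 4.6.

If $|i-j|\ge2$, then $\tau_j$ commutes with $\tau_i$. It also leaves $K_i$, $K_{i+1}$ and $W_i$ unchanged, so it does not affect the admissibility of $\tau_i$. Hence each component formed by the edges of one parity is a hypercube of positive dimension. Call these components *cubes*.

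Choose a perfect matching of odd edges and a perfect matching of even edges. Their union consists of disjoint cycles, possibly of length two. Make the choice so that the number of cycles is least.

Suppose a cube $H$ meets two cycles. Then it has dimension at least two. Delete the matching edges that belong to $H$. The cycles meeting $H$ break into paths, whose ends divide the vertices of $H$ into pairs. By Assertion 5.4, another perfect matching of $H$ joins these paths into one cycle. This contradicts minimality.

So the vertices of each cube lie on one cycle, and by connectivity there is only one cycle. Forget the second coordinate and omit the steps that change only this coordinate. □

### 5.4. Main theorem

By Assertion 3.1, nothing is lost by specifying a class through a reduced structure.

**Theorem 5.6.** *Let $\mathcal P$ be a reduced structure over $N$ with $n$ columns. Let $\prec$ be the order of Definition 4.4, and let $\mathcal Q$ be the sorted ordering of $\mathcal P$.*

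1. *A structure $\mathcal X$ over $N$ is equivalent to $\mathcal P$ if and only if sorting it uses only constant and box transpositions and, after deletion of the trivial columns, yields $\mathcal Q$. If such an $\mathcal X$ is reduced, sorting is a shortest sequence of elementary operations from $\mathcal X$ to $\mathcal Q$.*
2. *Let $|N|\ge3$. Every structure equivalent to $\mathcal P$ begins an infinite sequence in which each structure equivalent to $\mathcal P$ occurs exactly once, and in which each term arises from the previous one by one elementary operation.*
3. *Let $m\ge n\ge2$. The equivalent structures of length at most $m$ can be listed without repetition so that consecutive ones differ by at most two elementary operations, the length never exceeding $m$. The delay and space are polynomial in $m$ and $|N|$. For the reduced structures ($m=n$), the worst-case delay is constant after polynomial preprocessing.*
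4. *Let $n\ge2$. Some closed sequence of constant and box transpositions visits every reduced structure equivalent to $\mathcal P$ once or twice.*

*Proof.* (1) Sufficiency follows from Assertion 3.1, since $\mathcal Q\in\mathcal E$ by Lemma 4.6.

If $\mathcal X\in\mathcal E$, then all sorting steps are admissible by Lemma 4.6. By Lemma 4.5(2), in the sorted structure each variable is introduced by the first copy of the column that introduces it in $\mathcal P$. The non-trivial columns therefore form $\mathcal Q$.

For minimality, consider the order of the first occurrences of $C_1,\dots,C_n$. These occurrences are non-trivial, so extensions and reductions do not change their order. A transposition changes its number of inversions by at most one. Sorting a reduced structure removes one inversion at every step.

(2) and (4) are Lemmas 5.3 and 5.5.

(3) For $m=n$, apply Lemma 5.1 with $M=\emptyset$ and $\mathcal X_0=\mathcal Q$. Now let $m>n$.

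A repeated column is trivial. Deleting the repetitions from a member of $\mathcal E_m$ thus gives some $\mathcal X\in\mathcal E(M)$ with $|M|\le m-n$. Let $F(\mathcal X)$ consist of all members of $\mathcal E_m$ that give $\mathcal X$. These families partition $\mathcal E_m$. We combine them in three stages.

*One family.* Let $\mathcal X=(K_1,\dots,K_k)$. Encode a repeated column $K$ that is preceded by exactly $g$ first occurrences as a letter $(g,K)$ of rank $g$, where $K\in\{K_1,\dots,K_g\}$. This identifies $F(\mathcal X)$ with the words of length at most $m-k$ and non-decreasing ranks. Inserting a letter is an extension. If $k<m$, Lemma 5.2 with $z=(k,C_1)$ gives a 2-listing of $F(\mathcal X)$ from $\mathcal X$ to $\mathcal X\cdot C_1$. If $k=m$, then $F(\mathcal X)=\{\mathcal X\}$.

*One set $M$.* Take a listing of $\mathcal E(M)$ from Lemma 5.1. Replace its terms $\mathcal X$ by the listings of $F(\mathcal X)$, alternately forwards and backwards, beginning forwards. Admissible transpositions remain admissible when $C_1$ is appended, so the result is a 2-listing. The set $\mathcal E(M)$ is a disjoint union of cells and so has even size. The new listing therefore has the same two ends as the old one.

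*All sets $M$.* Since $n\ge2$, the family $\Sigma$ is non-empty: each $C_i$ introduces a variable, so $n\le|N|<2^{|N|}-1$. Rank its members by their numbers, and write each $M$ as an increasing word $w$. List these words by Lemma 5.2 with $r=m-n$.

As $n\ge2$, we have $\overline{\mathcal P\cdot w}=\overline{\mathcal P}\cdot w$. For successive words $w$, run the previous stage alternately from $\mathcal P\cdot w$ to $\overline{\mathcal P}\cdot w$ and from $\overline{\mathcal P}\cdot w$ to $\mathcal P\cdot w$. All columns of $w$ are trivial there. Passing to the next word thus takes at most two extensions or reductions within $\mathcal E_m$.

Each of the three nested procedures has polynomial delay and space, and hence so does their combination. □

**Remark 5.7.** The number two in (3) and (4) is best possible. For the chain $\mathcal P=(\{u,v\},\{v,w\},\{w,x\},\{x,y\})$, the graph $\mathcal E_4$ is
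$$1234 \;-\; 2134 \;-\; 2314 \;-\; \begin{Bmatrix}3214\\ 2341\end{Bmatrix} \;-\; 3241 \;-\; 3421 \;-\; 4321 .$$
A 1-listing would have to run between the two vertices of degree one, and it would miss one of the two middle vertices.

For fixed $m>n$ and sufficiently large $|N|$, no class has a 1-listing of $\mathcal E_m$. Put $r=m-n$ and $t=2^{|N|}-1$. The structures of length $m$ fall into at least $t^r/r!$ families according to their multisets of columns, and no edge joins different families. There are at most $m!\,t^{r-1}$ shorter structures. A 1-listing would require $t^r/r!\le m!\,t^{r-1}+1$, which fails for large $t$.

The assumption $n\ge2$ in (3) is also needed. Let $\mathcal P=(N)$, $m=2$ and $|N|\ge3$. For each non-empty $T\subsetneq N$, only $(N,T)$ and $(N)$ are within distance two of $(T,N)$ in $\mathcal E_2$. In a 2-listing, each $(T,N)$ must therefore be an end or stand next to $(N)$. This allows four such structures, but there are at least six.

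**Remark 5.8.** Let $\mathcal P$ be a perfect sequence of the maximal cliques of a chordal graph, so that each $S_i$ with $i>1$ lies in an earlier column. Then $\mathcal P$ is reduced and all bases are empty. By Lemma 4.3, every member of $\mathcal E_n$ is a perfect sequence. Conversely, all perfect sequences have the same separators with the same multiplicities [10], and hence the same formal ratio. So $\mathcal E_n$ is exactly the set of perfect sequences. Theorem 5.6(3) thus improves the constant average time of [11] to constant worst-case delay, with at most two adjacent transpositions per step.

## Conclusions

The elementary operations of [9] do more than connect equivalent structures. Under a suitable order they realize insertion sort, and this yields an efficient generation of the class. Outside the class of the one-column structure, two operations per step suffice under every bound on the length, and in general two are necessary. With at least three variables and no bound on the length, one operation suffices.

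Parts (2) and (4) of Theorem 5.6 are existence statements, and we claim no time bound for them. Sorting gives shortest transformations of reduced structures to $\mathcal Q$. Example 3.3 shows that counting inversions does not give the distance between two arbitrary reduced structures, and we leave the complexity of computing that distance open.
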